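# Estimating the convolution of discrete and continuous random variables from the sums alone

Claude

*Autonomous unpublished manuscript*

**Abstract**

A random variable $X$ with unknown density is added to an independent variable $Y$ with a known, finitely supported distribution, and only the sums are recorded. We ask whether the kernel estimator of the density of the sum can still be improved. The density of $X$ is assumed continuous, monotone in the tails, and positive exactly on an interval longer than the gaps in the support of $Y$. We determine the smallest asymptotic variance among regular estimators with the bias of the kernel estimator, and attain it without knowledge of the tails. The relative variance reduction obeys a sum rule. Its integral equals $2\pi$ times the density of those complex zeros of the moment generating function of $Y$ that meet a moment condition on $X$. If $X$ has all exponential moments, the integral is exactly the diameter of the support of $Y$. Under a further condition, satisfied by normal $X$, it suffices to know the support of $Y$ and a positive lower bound for its probabilities.

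## 1 Introduction

Consider a sum $Z=X+Y$ of independent real random variables, where $X$ has an unknown density $f$ and $Y$ takes finitely many values $t\in T$ with probabilities $p_t>0$. After a shift we have $\min T=0$, and we assume $D=\max T>0$. The density of $Z$ and its kernel estimator from independent copies $Z_1,\dots,Z_n$ are
$$h(z)=\sum_{t\in T}p_tf(z-t),\qquad \hat h(z)=\frac1{nb}\sum_{i=1}^nK\Big(\frac{z-Z_i}{b}\Big).$$
The variance of $\hat h(z)$ is asymptotically $\kappa h(z)/(nb)$, where $\kappa=\int K^2$. Müller, Schick and Wefelmeyer [12], henceforth MSW, show that the factor $h(z)$ can be lowered to
$$v_*(z)=\sum_{t\in T}p_t^2f(z-t)$$
without changing the asymptotic bias. Their estimator recombines each $X_i$ with each $Y_j$, so it needs the summands. How much of the improvement survives if the distribution of $Y$ is known but only the sums are recorded?

Since $f$ is unrestricted and $h$ is the density of the data, one may expect that nothing survives. But let $Y$ be a fair coin with values 0 and 1. Then $\sum_k(-1)^kh(z+k)$ telescopes to zero, so $\sum_k(-1)^k\hat h(z+k)$ has mean zero. Subtracting the best multiple of it from $\hat h(z)$ replaces the factor $h(z)$ by
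$$v(z)=h(z)-\frac{h^2(z)}{\sum_{k\in\mathbb Z}h(z+k)}.$$
If $X$ is centered normal with standard deviation $1/2$, then at $z=1/2$ we have $v/h\approx0.509$, against $v_*/h=0.5$. Note also that the relative gain $1-v/h$ integrates to one, irrespective of the shape of $f$.

We find the optimal factor $v(z)$ for every finite $T$, under the continuity, support and tail condition (F) below. Let $M(s)=E[e^{sY}]$. Let $\Lambda$ be the set of pairs $(s,j)$ in which $s$ is a complex zero of $M$, the integer $j\ge0$ is smaller than its multiplicity, and
$$E[X^{2j}e^{2X\operatorname{Re}s}]<\infty .$$
We prove the sum rule
$$\int_{\{h>0\}}\Big(1-\frac{v(z)}{h(z)}\Big)dz=2\pi\lim_{R\to\infty}\frac{\#\{(s,j)\in\Lambda:|\operatorname{Im}s|\le R\}}{2R}.\tag{1.1}$$
The right side is at most $D$, and equals $D$ if $X$ has all exponential moments. When it is positive, $\hat h$ can be improved at every point where $h>0$. When it vanishes, $\hat h$ is efficient everywhere. Thus the tails of $f$ fix the total gain, and the rest of $f$ only decides where it occurs.

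For lattice $T$, finitely many corrections suffice, as in the example. Otherwise the group generated by $T$ is dense in the line, and corrections involve $\hat h$ on a dense set of points. This case requires most of the work. A second difficulty is that the useful corrections depend on moment conditions which the statistician does not know.

Earlier convolution estimators, such as those of Frees (1994), Schick and Wefelmeyer (2004) and Giné and Mason (2007), use the summands. The sums alone follow a mixture model. Efficiency of empirical estimators in complete mixture models goes back to Tierney and Lambert (1984). The description of the tangent space that underlies our $v(z)$ is standard; see Bickel, Klaassen, Ritov and Wellner (1993). Finitely many fixed moment constraints change the variance of a kernel estimator only at order $1/n$ (Chen, 1997). Here there are infinitely many, and they change the leading term.

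The closest idea we know is that of van Es (2011), who estimates $f$ under uniform errors by optimally combining a left and a right inversion formula. The difference of the two is a correction of the above type. Belomestny and Goldenshluger (2021) and Goldenshluger and Kim (2021) use one-sided inversions for errors whose characteristic function has zeros, including lattice errors. They obtain rates for estimating $f$, and there the zeros are an obstacle. We are not aware of an earlier efficient estimator of $h(z)$ in our model, or of an identity like (1.1).

Section 2 gives the efficiency bound and estimators that attain it. Section 3 treats the sum rule. All proofs are collected in Section 4.

## 2 Main result

Throughout, $K$ is bounded and measurable, with compact support and integral one. The bandwidth satisfies $b\le1$, $b\to0$ and $nb\to\infty$. We assume the following.

**(F)** *The density $f$ is continuous, and monotone on $(-\infty,-x_0]$ and on $[x_0,\infty)$ for some $x_0$. The set $\{f>0\}$ is a bounded or unbounded interval $(\alpha,\beta)$ that is longer than every gap between consecutive points of $T$.*

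Then $h$ is bounded, continuous and monotone in the tails, and $S=\{h>0\}$ equals $(\alpha,\beta+D)$.

Let $G$ be the additive group generated by $T$. For functions on $\mathbb R$ or on $G$ put
$$Pu(x)=\sum_tp_tu(x+t),\qquad P^*u(x)=\sum_tp_tu(x-t).$$
For $a:G\to\mathbb C$ let $\|a\|_z^2=\sum_{g\in G}|a(g)|^2h(z+g)$, with inner product $\langle\cdot,\cdot\rangle_z$. Write $\delta$ for the indicator of $\{0\}$, and define
$$\mathcal N=\{a:Pa=0,\ \|a\|_z<\infty\},\qquad v(z)=\inf_{a\in\mathcal N}\|\delta-a\|_z^2 .$$
Let $\Gamma$ be the space of finitely supported real functions $\gamma$ on $G$ that vanish where $f(z+\cdot)$ does. Put $\psi_\gamma=P^*\gamma/h(z+\cdot)$, with $0/0=0$.

**Lemma 1.** *Assume (F). The space $\mathcal N$ does not depend on $z\in\mathbb R$, and the norms $\|\cdot\|_z$ are equivalent on it, uniformly for bounded $z$. It is the orthogonal complement of $\{\psi_\gamma:\gamma\in\Gamma\}$ for $\langle\cdot,\cdot\rangle_z$. We have $v_*\le v\le h$. If $\mathcal N\ne\{0\}$, then $v<h$ everywhere on $S$.*

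Fix $z\in S$. If $a$ is absolutely summable over bounded subsets of $G$, set
$$K_a(x)=\sum_{g\in G}a(g)K\Big(\frac{z+g-x}{b}\Big).$$
This function is bounded on compact sets, uniformly in $b$. We have $PK_a=K_{Pa}$. Hence $Pa=0$ implies that $K_a(Z)$ has conditional mean zero given $X$. We call such an $a$ *good* if $a\in\mathcal N$ and
$$\lim_{R\to\infty}\ \sup_{0<b\le1}\ \frac1b\int_{|x|>R}|K_a(x)|^2h(x)\,dx=0.\tag{2.1}$$

**Lemma 2.** *There is a countable set $\mathcal A$ of real solutions of $Pa=0$, each absolutely summable over bounded sets, with the following properties. It depends only on the distribution of $Y$. For every $f$ satisfying (F), its good members are dense among the real elements of $\mathcal N$.*

We let the data choose from $\mathcal A$. List its elements as $a_1=0,a_2,\dots$, each occurring infinitely often, and put
$$\xi=(nb)^{-1/2}K_\delta,\qquad \eta_k=(nb)^{-1/2}K_{a_k},\qquad \eta_k^*=\eta_k\mathbf 1[|\eta_k|\le k^{-2}].$$
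Following Schick (1986), split the indices into two halves $H_1$ and $H_2$. Call $k\le\log n$ *eligible* for a half $H$ if $|\eta_k(Z_i)|\le k^{-2}$ for all $i\in H$. Let $\hat k(H)$ be the first eligible minimizer of $S_k+1/k$, where
$$S_k=\frac n{|H|}\sum_{i\in H}(\xi-\eta_k)^2(Z_i).$$
Our estimator is
$$\tilde h(z)=\hat h(z)-(nb)^{-1/2}\Big(\sum_{i\in H_2}\eta^*_{\hat k(H_1)}(Z_i)+\sum_{i\in H_1}\eta^*_{\hat k(H_2)}(Z_i)\Big).$$
It uses no information about $f$.

**Theorem 1.** *Assume (F) and let $z\in S$. Then*
$$(nb)^{1/2}\big(\tilde h(z)-E[\hat h(z)]\big)\Rightarrow N(0,\kappa v(z)).\tag{2.2}$$
*If, in addition, $f$ is $r$ times differentiable at the points $z-t$, $t\in T$, the kernel has order $r$, and $b=n^{-1/(2r+1)}$, then*
$$n^{r/(2r+1)}\big(\tilde h(z)-h(z)\big)\Rightarrow N\Big(h^{(r)}(z)\frac{(-1)^r}{r!}\int u^rK(u)\,du,\ \kappa v(z)\Big).$$

Like MSW, we compare estimators that share the bias of $\hat h(z)$ for a given kernel and bandwidth. To make this precise, let $f_{n,\gamma}$ be the density proportional to $f+(nb)^{-1/2}K_\gamma$, for $\gamma\in\Gamma$ and large $n$. For smooth $K$ and $b=n^{-1/(2r+1)}$, these perturbations have bounded $r$-th derivatives. For an estimator $\check h$ based on the sums put
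$$W_{n,\gamma}=(nb)^{1/2}\big(\check h-E_{n,\gamma}[\hat h(z)]\big),$$
where $E_{n,\gamma}$ is expectation under $f_{n,\gamma}$. Call $\check h$ *regular* if $W_{n,\gamma}$ has, under $f_{n,\gamma}$, a limit distribution that does not depend on $\gamma$.

**Theorem 2.** *Assume (F) and let $z\in S$. The estimator $\tilde h(z)$ is regular, and the limit distribution of any regular estimator has $N(0,\kappa v(z))$ as a convolution factor. Moreover, for every estimator and every continuous nondecreasing $\ell\ge0$,*
$$\sup_{\Gamma_0\subset\Gamma\text{ finite}}\ \liminf_n\ \max_{\gamma\in\Gamma_0}E_{n,\gamma}[\ell(|W_{n,\gamma}|)]\ge\int\ell(|x|)\,N(0,\kappa v(z))(dx).$$

In some cases the probabilities $p_t$ can be learned from the sums at no cost. The next result covers normal $X$, for example. The estimator does not use normality.

**Theorem 3.** *Assume (F), let $z\in S$ and $b=n^{-1/(2r+1)}$. Suppose that $X$ has all exponential moments, and that $M_X(s)=E[e^{sX}]$ has finitely many zeros in every vertical strip of finite width. Then (2.2) holds for an estimator that uses only the sums, the set $T$, and a positive lower bound for the $p_t$.*

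## 3 The total gain

Write $\operatorname{dens}\Lambda$ for the limit in (1.1), and call $\mathcal G=\int_S(1-v/h)\,dz$ the *total gain*.

**Theorem 4.** *Under (F), the limit $\operatorname{dens}\Lambda$ exists, and $\mathcal G=2\pi\operatorname{dens}\Lambda$.*

To evaluate this, let $\Omega$ be the group of characters of $G$, with Haar probability measure $d\omega$. Since $G\cong\mathbb Z^d$ for some $d$, the group $\Omega$ is a torus. Put
$$M_\omega(s)=\sum_tp_t\omega(t)e^{st},\qquad J(\sigma)=\int\log|M_\omega(\sigma)|\,d\omega,\quad\sigma\in\mathbb R.$$
The convex function $J$ is the Jessen function of $M$; see Jessen and Tornehave (1945). We regard $J''$ as a measure. Let $I=\{\sigma:E[e^{2\sigma X}]<\infty\}$, with interior $I^\circ$.

**Corollary 1.** *Assume (F).*

*(a) If $\operatorname{dens}\Lambda>0$, then $v<h$ everywhere on $S$. Otherwise $v=h$.*

*(b) We have $J''(I^\circ)\le\mathcal G\le J''(I)\le D$. If $I=\mathbb R$, then $\mathcal G=D$.*

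*(c) If $I=\{0\}$, then $\mathcal G>0$ if and only if the real zeros of the characteristic function of $Y$ have positive density.*

For comparison, $1-v_*/h\ge1-\max_tp_t$ on all of $S$. So if $S$ is unbounded, observing the summands yields an infinite total gain, while the sums yield at most $D$.

Suppose that $G=\mathbb Z$. Each root $w$ of the polynomial $\sum_tp_tw^t$ produces the zeros $\log w+2\pi i\mathbb Z$ of $M$. Hence $\mathcal G$ is an integer. It counts the pairs $(w,j)$ with $j$ below the multiplicity of $w$ and $E[X^{2j}|w|^{2X}]<\infty$. For $T=\{0,1\}$ the only root is $w=-p_0/p_1$, and
$$v(z)=h(z)-\frac{h^2(z)}{\sum_kw^{2k}h(z+k)},$$
where the fraction is zero if the series diverges. For the Laplace density $f(x)=(c/2)e^{-c|x|}$, the total gain jumps from 0 to 1 when $c$ exceeds $2|\log(p_0/p_1)|$.

Now let $T=\{0,1,\sqrt2\}$. Let $\theta_t(\sigma)$ be the angle opposite the side $p_te^{\sigma t}$ in the triangle with these three sides. If there is no such triangle, set $\theta_t=\pi$ for the longest side and $\theta_t=0$ for the others. Jensen's formula gives the known expression $J'=(\theta_1+\sqrt2\,\theta_{\sqrt2})/\pi$; compare Passare and Rullgård (2004). This function is continuous. For the Laplace density, the total gain $J'(c/2)-J'(-c/2)$ therefore moves continuously from 0 to $\sqrt2$ as $c$ grows. For a Student density there is no gain, in contrast to the case of the fair coin.

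## 4 Proofs

The letter $C$ denotes constants that may change from line to line. For $\omega\in\Omega$ put $P_\omega u(x)=\sum_tp_t\omega(t)u(x+t)$. Define $\Lambda_\omega$ like $\Lambda$, with $M_\omega$ in place of $M$. For $\lambda=(s,j)$ let $e_\lambda(x)=x^je^{sx}$. Since $Y$ is bounded, the moment condition on $\lambda$ says that $e_\lambda\in L^2(h)$. This means that $\operatorname{Re}s$ lies in a certain interval $I_j$, possibly empty.

The flow $\omega^\tau(g)=\omega(g)e^{-i\tau g}$, $\tau\in\mathbb R$, preserves $d\omega$. It shifts the zeros by $i\tau$, because $M_{\omega^\tau}(s+i\tau)=M_\omega(s)$. We need three auxiliary results.

**Lemma 3.** *Let $\mu$ be Lebesgue measure or counting measure on a coset of $G$, and let $P_\omega u=0$ hold $\mu$-almost everywhere. Put $h_A(x)=\sup_{|\tau|\le A}h(x+\tau)$. Then, with constants independent of $\mu$, $\omega$ and $u$,*
$$\int_{[y,y+D)}|u|^2d\mu\le Ce^{C|x-y|}\int_{[x,x+D)}|u|^2d\mu,\qquad \int|u|^2h_A\,d\mu\le C_A\int|u|^2h\,d\mu.$$

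**Proof.** Call $[x,x+D)$ a window, and let $\varepsilon$ be the smallest gap in $T$. Solving the equation for its last term expresses $u$ on $[x+D,x+D+\varepsilon)$ as a fixed linear combination of translates of $u$ on the window. Solving for the first term does the same on $[x-\varepsilon,x)$. Iteration gives the first inequality. It also shows that arbitrary data on a window extend uniquely to a solution.

Now partition $\mathbb R$ into windows $W$. For $W$ far to the right let $W'=W-(A+D)$, and for $W$ far to the left let $W'=W+A+D$. For the finitely many others, let $W'$ be a fixed window with closure in $S$. By (F), $\sup_Wh_A\le C\inf_{W'}h$. The first inequality yields $\int_W|u|^2h_A\,d\mu\le C\int_{W'}|u|^2h\,d\mu$. Sum over $W$. ∎

Let $\mathcal N_\omega$ be the space of solutions of $P_\omega u=0$ on $\mathbb R$ that lie in $L^2(h)$. By Lemma 3, convergence of such solutions in $L^2(h)$ implies local $L^2$ convergence on all of $\mathbb R$. So $\mathcal N_\omega$ is a closed subspace of $L^2(h)$. The lemma also shows that translations act on it as a strongly continuous group.

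**Lemma 4.** *(a) The zeros of $M_\omega$ satisfy $|\operatorname{Re}s|\le C$. Counted with multiplicity, at most $C$ of them lie in any horizontal strip of height $2\pi$.*

*(b) There are countably many branches $(U,s,m)$ such that, for almost every $\omega$, each zero of $M_\omega$ is the value $s(\omega)$ of a branch. Here $U\subset\Omega$ is an open ball, $s:U\to\mathbb C$ is real analytic, and $s(\omega)$ is a zero of $M_\omega$ of multiplicity exactly $m$.*

*(c) Let $L(\omega)=\#\{(s,j)\in\Lambda_\omega:-\pi\le\operatorname{Im}s<\pi\}$. Then $\operatorname{dens}\Lambda$ exists, and $\int L\,d\omega=2\pi\operatorname{dens}\Lambda$.*

**Proof.** (a) For large $|\operatorname{Re}s|$, one term of $M_\omega$ dominates. The bound on the number of zeros follows from Rouché's theorem, compactness of $\Omega$, and the flow.

(b) Cover $\Omega\times\mathbb C$ by countably many products of a ball and a disc such that, for $\omega$ in the ball, $M_\omega$ has no zero on the boundary of the disc. By the argument principle, the power sums of the zeros in the disc are real analytic in $\omega$. The number of distinct zeros is the rank of the Hankel matrix of these power sums, so it is maximal outside a relatively closed null set. Near a point where it is maximal, no zero can split. There each zero keeps its multiplicity and is real analytic, again by the argument principle.

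(c) On a branch, $\operatorname{Re}s$ is either constant or has null level sets. The function $\operatorname{Im}s$ is not constant, since $s(\omega^\tau)=s(\omega)+i\tau$ for small $\tau$. Hence, at almost every $\omega$, no zero has imaginary part $\pm\pi$, and all indicators $\mathbf 1[\operatorname{Re}s\in I_j]$ are locally constant along the branches. By Rouché's theorem, $L$ is locally constant at such $\omega$. Being bounded, $L$ is Riemann integrable.

The Kronecker–Weyl theorem, applied to the orbit of the trivial character $1$, now gives $(2R)^{-1}\int_{-R}^RL(1^\tau)\,d\tau\to\int L\,d\omega$. By (a), the integral over $[-R,R]$ equals $2\pi\,\#\{(s,j)\in\Lambda:|\operatorname{Im}s|\le R\}+O(1)$. ∎

**Lemma 5.** *For every $\omega$, the functions $e_\lambda$, $\lambda\in\Lambda_\omega$, span a dense subspace of $\mathcal N_\omega$ and have a biorthogonal system in $\mathcal N_\omega$.*

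**Proof.** Differentiating $P_\omega e^{sx}=M_\omega(s)e^{sx}$ in $s$ shows that $e_\lambda\in\mathcal N_\omega$. Let $s$ be a zero of multiplicity $m$. By the Paley–Wiener theorem there are $\chi_{s,l}\in L^2[0,D]$ with
$$\int\chi_{s,l}(\tau)e^{\zeta\tau}d\tau=\frac{M_\omega(\zeta)}{(\zeta-s)^l},\qquad l=1,\dots,m.$$
The functionals $u\mapsto\int\chi_{s,l}u$ are continuous on $\mathcal N_\omega$. They annihilate the $e_\lambda$ belonging to other zeros. On $e_{(s,0)},\dots,e_{(s,m-1)}$ they form a nonsingular triangular system. Suitable linear combinations are therefore biorthogonal to the $e_\lambda$.

Suppose that $u\in\mathcal N_\omega$ is nonzero and orthogonal to all $e_\lambda$. The function $c(\tau)=\langle u(\cdot+\tau),u\rangle_{L^2(h)}$ is continuous and nonzero, and $P_\omega c=0$. By the theorem of Schwartz (1947), every nonzero translation invariant subspace of $C(\mathbb R)$ that is closed under locally uniform convergence contains an exponential. So some $e^{s\tau}$ is a limit of linear combinations of translates of $c$. Then $s$ is a zero of $M_\omega$, say of multiplicity $m$.

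The function $w=\int\chi_{s,m}(\tau)u(\cdot+\tau)\,d\tau$ belongs to $\mathcal N_\omega$, and $(d/dx-s)^mw=P_\omega u=0$ in the sense of distributions. Thus $w$ is $e^{sx}$ times a polynomial of degree less than $m$. Since $w\in L^2(h)$, it lies in the span of the $e_\lambda$, $\lambda\in\Lambda_\omega$, and so do its translates. Therefore $\int\chi_{s,m}(\tau)c(y+\tau)\,d\tau=0$ for all $y$. Passing to the limit gives $\int\chi_{s,m}(\tau)e^{s\tau}d\tau=0$, which contradicts the definition of $m$. ∎

**Proof of Lemma 1.** Lemma 3, with $\omega=1$ and counting measure, gives $\|a\|_{z+\tau}^2\le C_A\|a\|_z^2$ for $|\tau|\le A$. This proves the first assertion.

We have $\langle a,\psi_\gamma\rangle_z=\sum_g\gamma(g)Pa(g)$. So $a$ is orthogonal to all $\psi_\gamma$ exactly when $Pa(g)=0$ for $z+g\in(\alpha,\beta)$. Start the recursion of Lemma 3 from a window with closure in $S$. To reach the other points of $S$, it uses only these equations. Hence such an $a$ agrees with a solution on all of $G$ wherever $h(z+\cdot)>0$. This identifies the orthogonal complement as $\mathcal N$.

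Taking $a=0$ gives $v\le h$. For $a\in\mathcal N$, Jensen's inequality gives
$$\|\delta-a\|_z^2=\sum_gf(z+g)\,P(|\delta-a|^2)(g)\ge\sum_gf(z+g)\,(P\delta(g))^2=v_*(z).$$
Finally, $\mathcal N$ is invariant under shifts by $G$, because $\|a(\cdot+g)\|_z=\|a\|_{z-g}$. If $\mathcal N\neq\{0\}$, it thus contains an $a$ with $a(0)\ne0$. Then $\delta$ is not orthogonal to $\mathcal N$ for $z\in S$, and $v(z)<h(z)$. ∎

The following transform links $\mathcal N$ with the spaces $\mathcal N_\omega$. For $u=(u_\omega)\in L^2(\Omega;L^2(h))$ set
$$F(z,g)=\int\omega(g)u_\omega(z+g)\,d\omega,\qquad z\in\mathbb R,\ g\in G.\tag{4.1}$$
By Parseval's identity on $\Omega$, this is a unitary map onto the space of all $F$ with $\int\|F(z,\cdot)\|_z^2\,dz<\infty$. The same holds with $h_A$ in place of $h$. By Lemma 3, the transform of a field of solutions is therefore also defined where $h$ vanishes, and likewise for the inverse transform. We have
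$$\sum_tp_tF(z,g+t)=\int\omega(g)(P_\omega u_\omega)(z+g)\,d\omega .$$
Hence (4.1) maps
$$\mathcal U=\{u:u_\omega\in\mathcal N_\omega\text{ a.e.}\}\quad\text{onto}\quad\mathcal F=\{F:F(z,\cdot)\in\mathcal N\text{ a.e.}\}.\tag{4.2}$$

**Proof of Lemma 2.** *Construction.* Take a branch $(U,s,m)$, an integer $0\le j<m$, and a ball with rational center and radius whose closure lies in $U$. Fix a smooth function that is positive on this ball and zero elsewhere, and let $\varphi$ be its product with a character of $\Omega$. We call
$$u_\omega(x)=\varphi(\omega)x^je^{s(\omega)x}$$
a *packet*. There are countably many packets. For a packet, (4.1) defines a solution $F(z,\cdot)$ of $Pa=0$ for every $z$. The packet is smooth in $\omega$, uniformly for bounded $x$. So, as long as $z+g$ stays bounded, $F(z,g)$ decays faster than any power of the length of $g$ in $\mathbb Z^d$. This gives summability over bounded sets. Let $\mathcal A$ be the rational span of the real and imaginary parts of all these $F(z,\cdot)$ with rational $z$.

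*Density.* Given $f$, call a packet *admissible* if $\operatorname{Re}s$ maps the support of $\varphi$ into $I_j$. The image is then a compact interval $[\sigma_1,\sigma_2]\subset I_j$, and both $u$ and $\partial_xu$ belong to $\mathcal U$. Their transforms are $F$ and $\partial_zF$. Lemma 1 and the inequality
$$\|F(z_2,\cdot)-F(z_1,\cdot)\|_0^2\le(z_2-z_1)\int_{z_1}^{z_2}\|\partial_zF(z,\cdot)\|_0^2\,dz$$
show that $z\mapsto F(z,\cdot)$ is a continuous map from $\mathbb R$ into $\mathcal N$.

Suppose that $w\in\mathcal U$ is orthogonal to all admissible packets. Varying the character shows that $w_\omega\perp e_{(s(\omega),j)}$ almost everywhere on each admissible ball. These balls cover $\{\omega\in U:\operatorname{Re}s(\omega)\in I_j\}$ up to a null set, because $\operatorname{Re}s$ is constant or has null level sets. Lemmas 4 and 5 give $w=0$. So the transforms of the admissible packets span a dense subspace of $\mathcal F$.

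Let $\mathcal N'\subset\mathcal N$ be the closed span of their values at rational $z$. By continuity it contains their values at all $z$. Hence every element of $\mathcal F$ takes values in $\mathcal N'$ almost everywhere. Applying this to $\mathbf 1_{[0,1]}(z)a(g)$ with $a\in\mathcal N$ gives $\mathcal N'=\mathcal N$.

*Tails.* It remains to verify (2.1) for $a=F(z_0,\cdot)$ coming from an admissible packet. We can choose a smooth, compactly supported $\rho$, independent of $y$ and $b$, such that $K_a$ is unchanged on $[y,y+1]$ when $a(g)$ is multiplied by $\rho(z_0+g-y)$. Plancherel's theorem gives
$$\frac1b\int_y^{y+1}|K_a|^2\le\kappa\sup_\tau\Big|\sum_ga(g)\rho(z_0+g-y)e^{-i\tau g}\Big|^2.$$
Write $\rho(x-y)u_\omega(x)=\int c(\omega,\theta)e^{i\theta x}d\theta$. The function $c$ is smooth in $\omega$, and all its $\omega$-derivatives decay rapidly in $\theta$. Fourier inversion on $\Omega$ therefore turns the last sum into $\int e^{i\theta z_0}c(1^{\theta-\tau},\theta)\,d\theta$. Two integrations by parts give
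$$\sup_\omega|c(\omega,\theta)|\le C(1+\theta^2)^{-1}(1+|y|)^j(e^{\sigma_1y}+e^{\sigma_2y}).$$
It follows that
$$\frac1b\int_y^{y+1}|K_a|^2h\le C(1+|y|)^{2j}(e^{2\sigma_1y}+e^{2\sigma_2y})\sup_{[y,y+1]}h .$$
The right side is summable over $y\in\mathbb Z$, since $\sigma_1,\sigma_2\in I_j$ and $h$ has monotone tails. This proves (2.1). ∎

**Proof of Theorem 1.** Let $\psi$ be the projection of $\delta$ onto $\mathcal N^\perp$. Then $\|\psi\|_z^2=v(z)$, and by Lemma 1 the $\psi_\gamma$ approximate $\psi$ arbitrarily well. Write $\langle u,w\rangle_{(n)}=n\int uwh$, and put
$$\phi_\gamma=(nb)^{-1/2}K_\gamma,\qquad\zeta_\gamma=P^*\phi_\gamma/h .$$
For locally bounded $w$ we have $\langle w,\zeta_\gamma\rangle_{(n)}=n\int\phi_\gamma Pw$. In particular, $\langle\eta_k,\zeta_\gamma\rangle_{(n)}=0$. Continuity of $h$ gives
$$\|\zeta_\gamma\|_{(n)}^2\to\kappa\|\psi_\gamma\|_z^2,\qquad\langle\xi,\zeta_\gamma\rangle_{(n)}\to\kappa\langle\delta,\psi_\gamma\rangle_z=\kappa\langle\psi,\psi_\gamma\rangle_z.\tag{4.3}$$
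Fix a half $H$, so that $|H|\ge n/3$, and write $\hat k=\hat k(H)$.

*Step 1: the selected index tends to infinity.* Let $a_k$ be good, and let $\rho$ be continuous with compact support. Expand the square and use dominated convergence for the resulting double sum to obtain
$$\frac1b\int\rho K_{\delta-a_k}^2h\to\kappa\sum_g\rho(z+g)(\delta-a_k)^2(g)h(z+g).$$
The corresponding part of $S_k$ has variance $O(1/(nb))$. Together with (2.1), this shows that $S_k\to\kappa\|\delta-a_k\|_z^2$ in probability.

Since $\eta_k\to0$ uniformly on compact sets, (2.1) also gives $n\Pr(|\eta_k(Z)|>\varepsilon)\to0$ for each $\varepsilon>0$. So $k$ is eligible with probability tending to one. By Lemma 2, and because every element of $\mathcal A$ is listed infinitely often,
$$S_{\hat k}+1/\hat k\le\kappa v(z)+o_p(1).\tag{4.4}$$

For any fixed $k$, good or not, we have
$$S_k\ge\frac n{|H|}\sum_{i\in H}\big(2(\xi-\eta_k)\zeta_\gamma-\zeta_\gamma^2\big)(Z_i).$$
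The right side has variance $O(1/(nb))$. By (4.3), its mean tends to $\kappa v(z)-\kappa\|\psi-\psi_\gamma\|_z^2$. As $\gamma$ is arbitrary, $S_k\ge\kappa v(z)-o_p(1)$. Comparison with (4.4) gives $\Pr(\hat k=k)\to0$. Hence $\hat k\to\infty$ in probability.

*Step 2: the truncation is harmless.* Put $\pi_k=\Pr(|\eta_k(Z)|>k^{-2})$ and $p_*=\min_tp_t$. Since $P\eta_k=0$, the function $P\eta_k^*$ vanishes at $x$ unless $|\eta_k(x+t)|>k^{-2}$ for some $t\in T$. The variable $X$ falls into this set with probability at most $\pi_k/p_*$. Also $|P\eta_k^*|\le k^{-2}$. Therefore
$$\Delta_k:=n\int|P\eta_k^*|f\le\frac{n\pi_k}{p_*k^2}.\tag{4.5}$$
The index $k$ is eligible with probability at most $e^{-n\pi_k/3}$. So the probability that the right side of (4.5) exceeds $\varepsilon$ for some eligible $k\ge k_0$ is at most $\sum_{k\ge k_0}e^{-\varepsilon p_*k^2/3}$, for every $n$. Step 1 now gives $\Delta_{\hat k}=o_p(1)$. Consequently
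$$n\int\eta_{\hat k}^*h=o_p(1),\qquad\langle\eta_{\hat k}^*,\zeta_\gamma\rangle_{(n)}^2\le\Delta_{\hat k}\;n\!\int\frac{\phi_\gamma^2}f=o_p(1).\tag{4.6}$$

*Step 3: the selected variance is optimal.* Define $S_k^*$ like $S_k$, with $\eta_k^*$ in place of $\eta_k$. Its mean is $V_k=\|\xi-\eta_k^*\|_{(n)}^2$, and $S_k^*=S_k$ for eligible $k$. Recall that $\eta_1=0$. We have
$$\operatorname{Var}(S_k^*-S_1)\le3k^{-4}\|\eta_k^*-2\xi\|_{(n)}^2\le Ck^{-4}(1+V_k).$$
By Chebyshev's inequality, the probability that $S_k^*-S_1$ deviates from its mean by more than $\varepsilon(1+V_k)$ for some $k\ge k_0$ is at most $C\varepsilon^{-2}\sum_{k\ge k_0}k^{-4}$. Moreover, $S_1-V_1=o_p(1)$. So Step 1 gives $|S_{\hat k}-V_{\hat k}|=o_p(1)(1+V_{\hat k})$, and (4.4) yields $V_{\hat k}\le\kappa v(z)+o_p(1)$. With (4.3) and (4.6) we obtain
$$\|\xi-\eta_{\hat k}^*-\zeta_\gamma\|_{(n)}^2\le\kappa\|\psi-\psi_\gamma\|_z^2+o_p(1).\tag{4.7}$$

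*Step 4: conclusion.* Apply Chebyshev's inequality to each half, conditionally on the other. By (4.6) and (4.7),
$$(nb)^{1/2}\big(\tilde h(z)-E[\hat h(z)]\big)=\sum_{i=1}^n\big(\zeta_\gamma(Z_i)-E[\zeta_\gamma(Z)]\big)+R_{n,\gamma},\tag{4.8}$$
where $\limsup_n\Pr(|R_{n,\gamma}|>\varepsilon)\le C\varepsilon^{-2}\|\psi-\psi_\gamma\|_z^2$ with $C$ independent of $\gamma$. Since $\zeta_\gamma\to0$ uniformly and $n(E[\zeta_\gamma(Z)])^2=O(b)$, the sum is asymptotically $N(0,\kappa\|\psi_\gamma\|_z^2)$. Letting $\psi_\gamma\to\psi$ proves (2.2). The second assertion follows from the Taylor expansion of $h$ at $z$ in $E[\hat h(z)]=\int h(z-bu)K(u)\,du$. ∎

**Proof of Theorem 2.** Under $f_{n,\gamma}$, the density of $Z$ is $h(1+\zeta_\gamma)/(1+E[\zeta_\gamma(Z)])$. By (4.3) and a Taylor expansion, the log-likelihood ratio of the sample is
$$\sum_{i=1}^n\big(\zeta_\gamma(Z_i)-E[\zeta_\gamma(Z)]\big)-\frac\kappa2\|\psi_\gamma\|_z^2+o_p(1).$$
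The sum is linear in $\gamma$. So the experiments are locally asymptotically normal on $\{\psi_\gamma:\gamma\in\Gamma\}$, with inner product $\kappa\langle\cdot,\cdot\rangle_z$. Again by (4.3),
$$(nb)^{1/2}\big(E_{n,\gamma}[\hat h(z)]-E[\hat h(z)]\big)\to\kappa\langle\psi,\psi_\gamma\rangle_z.\tag{4.9}$$
The gradient $\psi$ lies in the closure of the local parameter space and has squared norm $\kappa v(z)$. The two lower bounds are then the conclusions of the convolution theorem and the local asymptotic minimax theorem; see van der Vaart and Wellner (1996, Theorems 3.11.2 and 3.11.5).

By (4.8), the left side of (2.2) and the log-likelihood ratio are jointly asymptotically normal, with covariance equal to the limit in (4.9). Le Cam's third lemma shows that $\tilde h(z)$ is regular. ∎

**Proof of Theorem 3.** Let $\mathcal Q$ be the compact convex set of probability vectors on $T$ that obey the given lower bound. For any vector $q$, define $P_q$ and $M_q$ with $q$ in place of $p$. Consider the solution of $P_qw=0$ with fixed data on $[0,D)$. Its value at a point is a finite linear combination of the data, with coefficients rational in $q$.

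Apply the recursion of Lemma 3 to $w$ and $\nabla_qw$ jointly. It shows that their norms on $[x,x+D)$ are at most $Ce^{C|x|}$ times the norm of the data, uniformly in $q\in\mathcal Q$. This holds for the supremum norm and, on $G$, for the $\ell^1$ norm. These bounds justify the expectations below.

*Estimating $p$.* Let $w_{q,y}$ be the solution with data $\mathbf 1_{[0,y]}$. For real $c$ with $\sum_tc_t=0$, define $B(q)c\in L^2[0,D]$ as the function $y\mapsto E[P_cw_{q,y}(X)]$. We claim that $B(q)$ is injective.

Suppose $B(q)c=0$ with $c\neq0$. As a functional of the data of $w$, the expectation $E[P_cw(X)]$ is a finite signed measure on $[0,D)$, and $B(q)c$ is its distribution function. So it vanishes for all locally bounded measurable solutions of $P_qw=0$. Taking $w=x^je^{sx}$ shows that $M_XM_c/M_q$ is entire.

If $M_c/M_q$ had a pole, then by almost periodicity and Rouché's theorem it would have infinitely many in a vertical strip. They would all be zeros of $M_X$, which is excluded. So $M_c/M_q$ is entire, and hence of exponential type. It is bounded outside a vertical strip, and therefore constant by the theorems of Phragmén–Lindelöf and Liouville. Its value at $0$ is $0$, a contradiction.

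Let $m=\lfloor n/\log n\rfloor$, and let $\hat q$ minimize the $L^2[0,D]$ norm of $\Psi_m(q)=m^{-1}\sum_{i\le m}w_{q,\cdot}(Z_i)$ over $\mathcal Q$. The mean of $\Psi_m(q)$ is $\Psi(q)=B(q)(p-q)$. By continuity and compactness, $|q-p|\le C\|\Psi(q)\|$. We have $\|\Psi_m(p)\|=O_p(m^{-1/2})$, and $\sup_q\|\nabla(\Psi_m-\Psi)(q)\|=o_p(1)$ by the law of large numbers in separable Banach spaces. Therefore
$$\|\Psi(\hat q)\|\le2\|\Psi_m(p)\|+o_p(1)|\hat q-p|,$$
which gives $\hat q-p=O_p(m^{-1/2})$.

*Estimating $h(z)$.* List the finitely supported rational data on $G\cap[0,D)$, each infinitely often. Start with zero, and arrange that the $k$-th has $\ell^1$ norm at most $k$. Let $a_k^q$ be the corresponding solution of $P_qa=0$. By the exponential bounds, all $a_k^p$ are good. By the first inequality of Lemma 3, they are dense among the real elements of $\mathcal N$.

Compute $\tilde h(z)$ from the remaining $n-m\sim n$ observations, using the list $(a_k^{\hat q})$. By conditioning, we may treat $\hat q$ as a deterministic sequence $q$ with $|q-p|\le n^{-1/2}\log n$. For fixed $k$, replacing $p$ by $q$ changes $\eta_k$ by $o(1)$ in $\|\cdot\|_{(n)}$. So Step 1 of the proof of Theorem 1 remains valid.

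In Step 2, write $P\eta_k^*=P_q\eta_k^*+P_{p-q}\eta_k^*$. The first term is bounded as before. The second adds to (4.5) at most
$$C|q-p|\,n\int|\eta_k|h\le C|q-p|\,k\,(nb)^{1/2}\le Cb^{1/2}\log^2n\to0,$$
uniformly in $k\le\log n$. Steps 3 and 4 are unchanged. ∎

**Proof of Theorem 4.** We express the total gain as a mean dimension of the spaces $\mathcal N_\omega$, and then count basis vectors. The idea of relating a density of exponentials to a trace goes back to Landau (1967). Our use of the polar decomposition is borrowed from the theory of von Neumann dimension. The last step is an instance of the mass transport principle; see Lyons and Peres (2016, Chapter 8).

*Step 1: a trace formula.* Let $\Pi_\omega$ be the projection of $L^2(h)$ onto $\mathcal N_\omega$. It is measurable in $\omega$ by Lemmas 4 and 5. For $\varphi\in L^2(h)$, the transform (4.1) maps the constant field $u_\omega=\varphi$ to $F(z,g)=\varphi(z)\delta(g)$. Project these onto $\mathcal U$ and $\mathcal F$, respectively. By (4.2), the projections have the same norm:
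$$\int\|\Pi_\omega\varphi\|^2_{L^2(h)}\,d\omega=\int|\varphi(z)|^2\big(h(z)-v(z)\big)\,dz .$$
The functions $\beta_k(x)=\sin(\pi(x-k))/(\pi(x-k))$, $k\in\mathbb Z$, satisfy $\sum_k\beta_k^2=1$. They form an orthonormal basis of the functions in $L^2(\mathbb R)$ with frequencies in $[-\pi,\pi]$. Taking $\varphi_k=\beta_k/\sqrt h$ on $S$ and summing gives
$$\mathcal G=\int\sum_k\|\Pi_\omega\varphi_k\|^2_{L^2(h)}\,d\omega.\tag{4.10}$$

*Step 2: an equivariant basis.* Define $A_\omega c=\sum_\lambda c_\lambda e_\lambda$ for finitely supported $c\in\ell^2(\Lambda_\omega)$. If $\rho$ is smooth with compact support in $S$, then $\langle e_\lambda,\rho/h\rangle_{L^2(h)}=\int e_\lambda\bar\rho$ decays rapidly in $\operatorname{Im}s$. By Lemma 4(a), it is square summable in $\lambda$. The functions $\rho/h$ are dense in $L^2(h)$. So $A_\omega$ has a densely defined adjoint and is closable.

By Lemma 5, the closure $\bar A_\omega$ is injective and has dense range in $\mathcal N_\omega$. The partial isometry in its polar decomposition is thus a unitary map from $\ell^2(\Lambda_\omega)$ onto $\mathcal N_\omega$. It maps the standard basis to an orthonormal basis $(o_{\omega,s,j})$ of $\mathcal N_\omega$, indexed by $\Lambda_\omega$. Since $e_{(s+i\tau,j)}(x)=e^{i\tau x}e_{(s,j)}(x)$, uniqueness of the polar decomposition gives
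$$o_{\omega^\tau,s+i\tau,j}(x)=e^{i\tau x}o_{\omega,s,j}(x).\tag{4.11}$$
This basis is measurable in $\omega$. Indeed, the branches enumerate $\Lambda_\omega$ measurably, so the projection onto the graph of $\bar A_\omega$ is measurable by Gram–Schmidt. Its bounded entry $\bar A_\omega(1+\bar A_\omega^*\bar A_\omega)^{-1}$ has the same partial isometry as $\bar A_\omega$.

*Step 3: counting.* Let $\nu_{\omega,s,j}$ be the probability measure whose density is the squared modulus of the unitary Fourier transform of $o_{\omega,s,j}\sqrt h$. Put $Q_k=[2\pi k-\pi,2\pi k+\pi)$. Parseval's identity, used twice, gives
$$\sum_k\|\Pi_\omega\varphi_k\|^2_{L^2(h)}=\sum_{(s,j)\in\Lambda_\omega}\sum_k\Big|\int o_{\omega,s,j}\sqrt h\,\beta_k\Big|^2=\sum_{(s,j)\in\Lambda_\omega}\nu_{\omega,s,j}(Q_0).$$
Define
$$m(k,l)=\int\sum_{(s,j)\in\Lambda_\omega,\ \operatorname{Im}s\in Q_k}\nu_{\omega,s,j}(Q_l)\,d\omega .$$
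By (4.11) with $\tau=2\pi$, we have $m(k+1,l+1)=m(k,l)$. Hence (4.10) and Lemma 4(c) yield
$$\mathcal G=\sum_km(k,0)=\sum_lm(0,l)=\int L\,d\omega=2\pi\operatorname{dens}\Lambda .\qquad∎$$

**Proof of Corollary 1.** Part (a) follows from Theorem 4 and Lemma 1.

For (b), recall that the Laplacian of $\log|M_\omega|$ is $2\pi$ times the counting measure of the zeros. The average of $\log|M_\omega(\sigma+i\tau)|$ over $\omega$ is $J(\sigma)$. So the mean number of zeros with real part in a Borel set $E$ and imaginary part in $Q_0$ is $J''(E)$. Since $I^\circ\subset I_j\subset I$ for all $j$, we get $J''(I^\circ)\le\int L\,d\omega\le J''(I)$. As $\sigma\to-\infty$ we have $J(\sigma)\to\log p_0$, and as $\sigma\to\infty$ we have $J(\sigma)-D\sigma\to\log p_D$. Hence $J''(\mathbb R)=D$.

For (c), note that $\Lambda$ then contains only pairs with purely imaginary $s$, and contains $(s,0)$ for every such zero. The multiplicities are bounded by Lemma 4(a), and the assertion follows. ∎
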